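# Significant pairs in low-dimensional node embeddings: the sharp rank bounds

Claude

*Autonomous unpublished manuscript*

Link predictors often score a pair of vertices by the dot product of their embedding vectors. Menand and Seshadhri call a pair *significant* if each endpoint gives the other an $\varepsilon$ fraction of its total absolute score. They prove that $\delta n$ significant pairs among $n$ vectors of polynomially bounded length force rank $\Omega(\varepsilon^4\delta^2 n/\log^4 n)$. We first find the exact bound: rank $r$ allows at most $r\binom{\lfloor 1/\varepsilon\rfloor+1}{2}$ significant pairs, and dot products attain this number. The bound holds for every bilinear score, with no assumption on lengths. We then prove that a typical ground truth is harder by another factor of $1/\varepsilon$. To make a constant fraction of the $m$ edges of a sparse random graph significant, the rank must be $\Omega(\varepsilon m)$. An explicit embedding matches this up to a constant factor.

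Low Dimensional Embeddings | Link Prediction | Rank Lower Bounds | Random Graphs

An impossibility theorem guides practice only if it applies at the scales where practice operates. Node embeddings represent graphs on millions or billions of vertices in a few hundred dimensions. Whether a dimension lower bound says anything about them depends on its constants and logarithms.

Our focus is link prediction with sparse ground truth. Menand and Seshadhri (1) observed that embedding methods with excellent AUC predict poorly at individual vertices, and they explained this by a rank lower bound. Their theorem leaves two questions. What is the true bound? And does it increase when the embedding must single out the edges of a given graph, rather than pairs of its own choosing?

> **Significance Statement.** We determine exactly how many pairs can stand out among the scores of a low-dimensional embedding. The answer does not grow with the size of the network. One dimension can serve about $1/\varepsilon^2$ edges when they form cliques, but only about $1/\varepsilon$ when the task is to capture a sparse random graph.

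**Our results.** We work with an arbitrary real $n\times n$ score matrix $M$. Dot products give $M=V^TV$, whose rank is that of the embedding matrix $V$. Asymmetric factorizations and weighted Hadamard products of $d$-dimensional vectors also give rank at most $d$.

Let $Z_i=\sum_{l\ne i}|M_{il}|$. For $j\neq i$, let $\mathcal D_i(j)=|M_{ij}|/Z_i$, taken to be $0$ if $Z_i=0$. Throughout, $\varepsilon\in(0,1]$, $k=\lfloor1/\varepsilon\rfloor$, and $\lg=\log_2$.

**Definition 0.1** (from (1)). *A pair $\{i,j\}$ is* significant *if $\mathcal D_i(j)\ge\varepsilon$ and $\mathcal D_j(i)\ge\varepsilon$.*

The theorem of (1) concerns dot products of vectors whose lengths differ by a factor of at most $n^c$. It says that $\delta n$ significant pairs force rank at least $\varepsilon^4\delta^2n/(4c^4\lg^4n)$. Our first result replaces this by the exact bound.

**Theorem 0.2.** *If $\operatorname{rank}(M)\le r$, then at most $(k+1)r$ vertices lie in significant pairs, and there are at most $r\binom{k+1}{2}$ significant pairs. Dot products in $\mathbb R^r$ attain both bounds whenever $n\ge(k+1)r$. In particular, $\delta n$ significant pairs force*

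$$\operatorname{rank}(M)\ \ge\ \frac{2\delta n}{k(k+1)}\ \ge\ \varepsilon^2\delta n .$$

For example, take $n=10^9$, $\varepsilon=0.1$ and $\delta=c=1$. The earlier lower bound is less than $1$, while Theorem 0.2 gives more than $18$ million. At this $\varepsilon$, a $128$-dimensional embedding has at most $7040$ significant pairs, whatever $n$ is.

**Typical ground truth.** The extremal example for Theorem 0.2 is a union of cliques. Our main theorem shows that almost all sparse graphs require much more. As usual, $G(n,p)$ contains each edge independently with probability $p$.

**Theorem 0.3.** *For every $\gamma\in(0,1)$ there is $c_\gamma>0$ with the following property. Let $H\sim G(n,p)$ with $p\ge1/n$, and let $m$ be its number of edges. With probability $1-o(1)$, for all $\varepsilon\in[pn^\gamma,1]$ and $\rho\in(0,1]$, every matrix $M$ that makes at least $\rho m$ edges of $H$ significant satisfies*

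$$\operatorname{rank}(M)\ \ge\ c_\gamma\,\frac{\varepsilon\rho m}{\lg(2/\rho)} .$$

The matrix may be chosen with full knowledge of $H$, and its entries may have any size or precision. For constant $\rho$ and $\delta n=\rho m$, the bound is $\Omega(\varepsilon\delta n)$. This is optimal.

**Corollary 0.4.** *In the same setting, let $\bar d=2m/n$ be the average degree. With probability $1-o(1)$, for all $pn^\gamma\le\varepsilon\le1/(36\bar d)$, the least rank that makes at least half the edges of $H$ significant is $\Theta_\gamma(\varepsilon m)$. This holds both for dot products and for arbitrary matrices.*

The upper limit on $\varepsilon$ is necessary up to a constant: a vertex lies in at most $1/\varepsilon$ significant pairs, so no rank suffices when $\varepsilon>2/\bar d$. When $\varepsilon$ is of order $1/\bar d$, Theorem 0.2 gives rank $\Omega(n/\bar d)$, while Theorem 0.3 gives $\Omega(n)$.

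**A. More on the bound for random graphs.** Scale the rows of $M$ so that significant entries have magnitude at least $1$. Each row then has $O(k)$ large entries. If all other entries were zero, and the columns were equally sparse, then $r$ rows and $r$ columns would determine the matrix. Its pattern would have a description of $O(rk\log n)$ bits, too short to list many more than $rk$ random edges.

The difficulty is that the small entries can carry most of the weight, and deleting them destroys the low rank. We therefore split the matrix into two low-rank parts. The first is determined by the large entries of $O(r)$ rows and columns. The second has controlled Frobenius norm, and we show that a small sample of the edges it captures predicts many of the others. Either way, many captured edges lie in a small set with a short description. A random graph has few edges in every such set.

**B. Broader Context and Related Work.** The proof in (1) builds on the triangle lower bound of Seshadhri, Sharma, Stolman and Goel (2). It groups vectors by length and applies a trace inequality. The grouping causes both the length assumption and the logarithms.

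The closest result to Theorem 0.2 comes from the study of attention. Kannan, Bhattacharyya, Kacham and Woodruff (3) use sensitivity bounds to place all heavy entries of a normalized score matrix in a set of columns whose size is independent of $n$. For absolute-value weights, this size is $O(r/\varepsilon)$. Their normalization includes the diagonal, so it does not cover Definition 0.1 verbatim. Still, the order of magnitude in Theorem 0.2 should be credited to that line of work, and our contribution there is the exact value. Our proof uses barycentric spanners (4) and the peeling idea of Varadarajan and Xiao (5). Counting heavy columns gives at best rank $\Omega(\varepsilon n)$, which Theorem 0.3 exceeds by a factor of the average degree.

The closest results to Theorem 0.3 concern the minrank of random graphs. Golovnev, Regev and Weinstein (6) encode a matrix by sparse row and column bases. Alon, Balla, Gishboliner, Mond and Mousset (7) extend this to all fields by counting patterns of polynomials. We borrow both ideas. Those results require exact zeros on non-edges, whereas our matrices may have no zero entries. Our treatment of the second part follows the ideas of trace-norm generalization (8) and sample compression (9).

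**C. Limitations.** Our results concern Definition 0.1. They do not bound the dimension needed just to rank neighbors first, which can be small for asymmetric embeddings of bounded-degree graphs (10). Theorem 0.3 is asymptotic, and we have not optimized its constants. We do not know whether the factor $\lg(2/\rho)$ is needed as $\rho\to0$.

## 1. Theoretical details

We start with Theorem 0.2, for which we need one standard lemma (4).

**Lemma 1.1.** *[Barycentric spanners] A finite family of vectors spanning a $q$-dimensional space has $q$ members such that every member is a combination of them with coefficients in $[-1,1]$.*

*Proof.* Fix coordinates on the span, and choose $q$ members whose determinant has maximum absolute value. By Cramer's rule, each coefficient is the ratio of another such determinant to this one. □

*Proof.* (of Theorem 0.2) Apply Lemma 1.1 to the nonzero columns of $M$, and let $B_1$ be the set of chosen indices. Remove these columns and repeat. This gives disjoint sets $B_1,\dots,B_{k+1}$ of size at most $r$, where a set is empty if no columns remain.

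Let $j$ lie outside all these sets, and let $i\ne j$. Column $j$ is either zero or present in every round. Hence

$$|M_{ij}|\le\sum_{l\in B_a}|M_{il}|\qquad\text{for } a=1,\dots,k+1 .$$

At least $k$ of the sets avoid $i$. Adding their contributions to that of $j$ gives $Z_i\ge(k+1)|M_{ij}|$. So $\mathcal D_i(j)\le1/(k+1)<\varepsilon$, and $j$ lies in no significant pair. There are at most $(k+1)r$ other vertices, each in at most $k$ significant pairs. This proves both upper bounds.

For equality, assign each of $r$ orthonormal vectors to $k+1$ vertices, and assign zero to the rest. Two vertices with the same nonzero vector have $\mathcal D_i(j)=1/k\ge\varepsilon$. □

Replacing the zero vectors by one more orthonormal vector costs a single dimension. So the bound is essentially exact even for unit vectors.

**A. Tools for the random graph bound.** We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. A *cell* is a position in a matrix. We use four published results.

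**(F1) Sparsification** (Lemma 3.6 of (11)). Let $u_1,\dots,u_N\in\mathbb R^q$ satisfy $\sum_j u_ju_j^T=I$, and let $y_1,\dots,y_N$ be any vectors. There are weights $w_j\ge0$, at most $4q$ of them nonzero, with $\sum_j w_ju_ju_j^T\succeq I/4$ and $\sum_j w_j\|y_j\|_2^2\le\sum_j\|y_j\|_2^2$. (If $N\le4q$, take all weights equal to $1$.)

**(F2) Sign patterns** (12, 13). A list of $N$ real polynomials of degree at most $D\ge1$ in $\nu$ variables takes at most $(8eDN)^\nu$ sign patterns in $\{-,0,+\}^N$.

**(F3) Signings** (14). Let $\Sigma$ be a set of cells with at most $\Delta$ in each row and column. There is a matrix $\xi$, equal to $\pm1$ on $\Sigma$ and $0$ elsewhere, with $\|\xi\|_2\le2\sqrt\Delta$. This is the Marcus–Spielman–Srivastava signing theorem for the bipartite graph $\Sigma$, whose universal cover has spectral radius at most $2\sqrt\Delta$.

**(F4) Covering numbers** (Theorem 1 of (15)). Let $\mathcal A$ be a class of functions from a finite set $\Omega$ to $[-1,1]$. A set $\Sigma\subseteq\Omega$ is *$\alpha$-shattered* if there is a function $h$ such that, for every $\Sigma'\subseteq\Sigma$, some $f\in\mathcal A$ has $f\le h$ on $\Sigma'$ and $f\ge h+\alpha$ on $\Sigma\setminus\Sigma'$. Let $\mathrm{vc}(\mathcal A,\alpha)$ be the largest size of such a set. For $0<\tau<1$, the class has a $\tau$-net in root mean square distance of size at most $(2/\tau)^{C_0\,\mathrm{vc}(\mathcal A,c_0\tau)}$. Here $C_0,c_0>0$ are absolute constants.

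The next lemma is a standard kind of consequence of (F1). We prove it because we need the explicit formula.

**Lemma 1.2.** *Suppose $\|B-P\|_F\le\theta$ and $\operatorname{rank}(P)\le r$. There is a matrix $R$ made of at most $4r$ independent rows of $B$, and a diagonal matrix $W$ with at most $16r$ nonzero entries, such that*

$$\widehat B=BWR^T(RWR^T)^{-1}R \tag{1}$$

*is defined and $\|B-\widehat B\|_F\le5\theta$. (If $R$ has no rows, then $\widehat B=0$.)*

*Proof.* First let $B$ be arbitrary, and let $R$ be any matrix with $q$ independent rows and as many columns as $B$. We claim that some diagonal $W$ with at most $4q$ nonzero entries gives

$$\|B-BWR^T(RWR^T)^{-1}R\|_F^2\le5\min_X\|B-XR\|_F^2. \tag{2}$$

The case $q=0$ is trivial. Both sides depend only on the row space of $R$, so assume that its rows are orthonormal. Write $B=XR+Y$ with $YR^T=0$, so that the minimum is $\|Y\|_F^2$. Applying (F1) to the columns of $R$ and $Y$ gives $RWR^T\succeq I/4$ and $\|YW^{1/2}\|_F\le\|Y\|_F$. The matrix on the left of Eq. 2 equals

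$$Y-(YW^{1/2})\big(W^{1/2}R^T(RWR^T)^{-1}\big)R .$$

Its two terms are orthogonal. The middle factor has squared spectral norm $\|(RWR^T)^{-1}\|_2\le4$. This proves Eq. 2.

Now apply Eq. 2 to $B^T$ and a basis for the row space of $P^T$. After transposing, we obtain a matrix within $\sqrt5\,\theta$ of $B$ whose rows lie in the span of at most $4r$ rows of $B$. Let $R$ be a maximal independent subset of these rows of $B$, and apply Eq. 2 to $B$ and $R$. □

The second lemma says that a small sample of cells controls every matrix of small nuclear norm.

**Lemma 1.3.** *For every $\beta\in(0,1)$ there is $C_\beta$ with the following property. Let $\Omega$ be a set of $u$ cells, with at most $\Delta$ in each row and column. Suppose $u\ge C_\beta(1+\Lambda\sqrt\Delta)$, where $\Lambda\ge0$. Then there is $S\subseteq\Omega$ with $|S|\le2\beta u$ such that every matrix $E$ with $\|E\|_*\le\Lambda$ and $|E_x|\ge1/2$ for all $x\in S$ has $|E_x|\ge1/4$ on at least $u/2$ cells of $\Omega$.*

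*Proof.* Let $\bar E$ be the restriction of $E$ to $\Omega$, with values clipped to $[-1,1]$. Let $\mathcal A=\{\bar E:\|E\|_*\le\Lambda\}$.

Suppose $\Sigma$ is $\alpha$-shattered, and take its signing $\xi$ from (F3). Choose $E$ with $\bar E\ge h+\alpha$ where $\xi=1$, and $\bar E\le h$ where $\xi=-1$. Choose $E'$ with the roles reversed. Clipping is monotone and $1$-Lipschitz, so $\xi_x(E_x-E'_x)\ge\alpha$ on $\Sigma$. By the duality of the spectral and nuclear norms,

$$\alpha|\Sigma|\le\langle\xi,E-E'\rangle\le4\Lambda\sqrt\Delta .$$

Apply (F4) with $\tau^2=\beta/512$. We obtain a net $\mathcal N$ with $\ln|\mathcal N|=O_\beta(\Lambda\sqrt\Delta)$. By Markov's inequality, for every $\bar E\in\mathcal A$ there is $f\in\mathcal N$ with

$$\big|\{x\in\Omega:|f_x-\bar E_x|>1/8\}\big|\le64\tau^2u=\beta u/8. \tag{3}$$

For $f\in\mathcal N$, let $\Omega_f=\{x\in\Omega:|f_x|<3/8\}$. Put each cell of $\Omega$ in $S$ independently with probability $\beta$. By Chernoff bounds, $\Pr[|S|>2\beta u]\le e^{-\beta u/3}$. If $|\Omega_f|\ge u/4$, then also $\Pr[|S\cap\Omega_f|\le\beta u/8]\le e^{-\beta u/32}$. For large $C_\beta$, these probabilities sum to less than $1$. Fix an $S$ for which none of these events occurs.

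Suppose some $E$ violates the conclusion, and take $f$ as in Eq. 3. More than $u/2$ cells have $|E_x|<1/4$, so $|\Omega_f|\ge u/2-\beta u/8\ge u/4$. Hence $|S\cap\Omega_f|>\beta u/8$. Every cell of $S\cap\Omega_f$ has $|\bar E_x|\ge1/2$ and $|f_x|<3/8$. This contradicts Eq. 3. □

**B. Few sets cover the captured edges.** We will need to repeat rows of $M$. So we use $n^2\times n$ matrices, with rows indexed by $[n]\times[n]$.

**Definition 1.4.** *For positive integers $r,K,\Delta,t$, an $(r,K,\Delta,t)$-*configuration *is an $n^2\times n$ matrix $P$ together with a set $T$ of $t$ cells, such that:*

- *$P$ has rank at most $r$ and at most $33t/\Delta$ nonzero rows;*
- *every row $a$ satisfies $\sum_j\min(P_{aj}^2,1)\le K$;*
- *$|P_x|\ge1$ on $T$, and $T$ has at most $\Delta$ cells in each row and column.*

**Lemma 1.5.** *For every $\eta\in(0,1)$ there is $C$ with the following property. If $n\ge2$ and $t\ge CrK$, there is a family of at most $2n^{\eta t}$ sets of cells, each of size at most $20000Kt$, such that every $(r,K,\Delta,t)$-configuration has at least $t/8$ cells of $T$ in one member of the family.*

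*Proof.* Put $\theta^2=33Kt/\Delta$, and consider a configuration $(P,T)$. Call an entry *large* if its magnitude is at least $1$. There are at most $K$ large entries per row, and at most $\theta^2$ in total.

Replace by zero every column with more than $66K$ large entries. There are at most $t/(2\Delta)$ such columns, so a set $T'\subseteq T$ of at least $t/2$ cells survives. We still call the matrix $P$, and its rank is still at most $r$.

Let $B$ agree with $P$ on the large entries and be zero elsewhere. The row condition gives $\|P-B\|_F\le\theta$. Take $\widehat B$ from Lemma 1.2, and let

$$X=\{x:|\widehat B_x|\ge1/2\}.$$

A cell of $X$ is either in the support of $B$ or has $|B_x-\widehat B_x|\ge1/2$. So $|X|\le\theta^2+100\theta^2$.

*The first family* consists of all sets $X$ that arise in this way. Let us count them. By Eq. 1, $\widehat B$ is determined by $R$, $W$ and $BW$. These have at most $4rK$, $16r$ and $16r\cdot66K$ nonzero entries respectively. The number $q\le n$ of rows of $R$ and the positions of these entries can be chosen in $n^{O(rK)}$ ways.

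Fix these choices, and regard the $O(rK)$ entries as variables. By Cramer's rule, $\widehat B_x=f_x/g$, where $g=\det(RWR^T)\neq0$ and both polynomials have degree at most $3q$. So $X$ is determined by the signs of the $n^3$ polynomials $4f_x^2-g^2$, of degree at most $6n$. By (F2), the first family has $n^{O(rK)}$ members. For large $C$, this is at most $n^{\eta t}$.

*The second family* is defined as follows. Let $\beta=\eta/8$, and let $\mathcal E$ be the set of $n^2\times n$ matrices of rank at most $5r$ and Frobenius norm at most $6\theta$. For each set $S$ of at most $2\beta t$ cells, fix one matrix $E^S\in\mathcal E$ with $|E^S_x|\ge1/2$ on $S$, if one exists. This choice does not depend on any configuration. The second family consists of the sets

$$Y_S=\{x:|E^S_x|\ge1/4\}.$$

It has at most $(n^3+1)^{2\beta t}\le n^{\eta t}$ members. All sets in both families have size at most $576\theta^2\le20000Kt$.

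Now return to $(P,T)$. If $|T'\cap X|\ge t/4$, we are done. Otherwise, $\Omega=T'\setminus X$ has at least $t/4$ cells. The matrix $E=P-\widehat B$ lies in $\mathcal E$ and satisfies $|E_x|\ge1/2$ on $\Omega$. Every matrix in $\mathcal E$ has nuclear norm at most $\Lambda=6\theta\sqrt{5r}$, and

$$\Lambda\sqrt\Delta=6\sqrt{165\,rKt}\le78\,t/\sqrt C .$$

Since also $t\ge C$, Lemma 1.3 applies to $\Omega$ when $C$ is large. Let $S\subseteq\Omega$ be the set it provides. The matrix $E$ shows that $E^S$ exists. Applying the conclusion of Lemma 1.3 to $E^S$ gives $|Y_S\cap\Omega|\ge|\Omega|/2\ge t/8$. □

**C. From significant edges to configurations.** It remains to find a large configuration among the significant edges.

**Lemma 1.6.** *Let $H$ be a graph on $[n]$ with $m\ge1$ edges and*

$$\sum_v\deg_H(v)^2\le9m^2/n. \tag{4}$$

*Suppose a matrix $M$ of rank $r$ makes at least $\rho m$ edges of $H$ significant. Then there is an $(r,k+2,\Delta,t)$-configuration $(P,T)$ with*

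$$t\ge\frac{\rho m}{40\lg(2/\rho)},$$

*such that the map $((i,b),j)\mapsto\{i,j\}$ sends the cells of $T$ to distinct edges of $H$.*

*Proof.* Let $F$ be the graph of significant edges of $H$. It has $s\ge\rho m$ edges, and we write $d_v$ for its degrees. Direct each edge toward the endpoint of smaller degree, breaking ties arbitrarily. Call that endpoint the head and the other the tail.

At most $\rho m/4$ edges have head degree below $\rho m/(4n)$. By Eq. 4, at most $\rho m/4$ edges have head degree above $36m/(\rho n)$. So at least $s/2$ edges have head degree between these values, whose ratio is $144/\rho^2$. This interval meets at most $L=10\lg(2/\rho)$ of the ranges $(\Delta/2,\Delta]$ with $\Delta\in\{1,2,4,\dots\}$.

For each of these ranges, let $t_\Delta$ count the edges with head degree in it. Let $n_\Delta$ count the vertices with $d_v>\Delta/2$. Summing a geometric series at each vertex gives $\sum_\Delta\Delta n_\Delta\le\sum_v4d_v=8s$. Therefore

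$$\sum_\Delta\Big(\frac{\Delta n_\Delta}{32}+\frac{s}{4L}\Big)\le\frac s2\le\sum_\Delta t_\Delta .$$

So for some $\Delta$, the number $t=t_\Delta$ satisfies both $t\ge s/(4L)$ and $n_\Delta\le32t/\Delta$. Keep only these $t$ edges. Each head receives at most $\Delta$ of them, and there are at most $n_\Delta$ distinct tails.

Split the edges leaving each tail into as few batches of size at most $\Delta$ as possible. There are at most $n_\Delta+t/\Delta\le33t/\Delta$ batches. For batch number $b$ of tail $i$, let row $(i,b)$ of $P$ be row $i$ of $M$ divided by $\varepsilon Z_i$. Put the cell $((i,b),j)$ in $T$ for each edge $i\to j$ of that batch. All other rows of $P$ are zero.

The rank of $P$ is at most $r$, and significance gives $|P_x|\ge1$ on $T$. In a nonzero row $(i,b)$, the magnitudes outside column $i$ sum to $1/\varepsilon$. Since $\min(z^2,1)\le|z|$, the row sum in Definition 1.4 is at most $1+1/\varepsilon\le k+2$. □

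*Proof.* (of Theorem 0.3) We first check Eq. 4. We have $\sum_v\deg_H(v)^2=2m+2w$, where $w$ counts paths with two edges. The variances of $m$ and $w$ are $O(n^2p)$ and $O(n^3p^2+n^4p^3)$. Since $p\ge1/n$, Chebyshev's inequality gives $2m=(1+o(1))n^2p$ and $2w=(1+o(1))n^3p^2$ with probability $1-o(1)$. The left side of Eq. 4 is then at most $(2+o(1))n^3p^2$, while the right side is $(9/4+o(1))n^3p^2$.

Take $C\ge1$ from Lemma 1.5 with $\eta=\gamma/32$. Consider all tuples $(r,K,\Delta,t)$ of positive integers with

$$t\ge CrK,\qquad \Delta\le33t,\qquad Kp\le3n^{-\gamma}.$$

For each tuple, fix the family from Lemma 1.5. These families do not depend on $H$. Map each member to a set of vertex pairs by $((i,b),j)\mapsto\{i,j\}$, ignoring cells with $i=j$. The image has at most $20000Kt$ pairs. For large $n$, the probability that it contains at least $t/8$ edges of $H$ is at most

$$\binom{20000Kt}{\lceil t/8\rceil}p^{\lceil t/8\rceil}\le(160000\,eKp)^{\lceil t/8\rceil}\le n^{-\gamma t/16}.$$

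There are at most $33t^3$ tuples for each $t$. So the probability that this happens for any member of any family is at most

$$\sum_{t\ge1}66\,t^3\,n^{-\gamma t/32}=o(1).$$

Fix an $H$ for which it never happens and Eq. 4 holds. Let $\varepsilon$, $\rho$ and $M$ be as in the theorem, and let $r=\operatorname{rank}(M)$. Take the configuration from Lemma 1.6. It has $K=k+2\le3/\varepsilon$, so $Kp\le3n^{-\gamma}$. It has a nonzero row, so $\Delta\le33t$.

If $t\ge CrK$, then Lemma 1.5 gives a member whose image contains at least $t/8$ edges of $H$, a contradiction. Hence

$$\frac{\rho m}{40\lg(2/\rho)}\le t<CrK\le\frac{3Cr}{\varepsilon}.$$

The theorem follows with $c_\gamma=1/(120C)$. □

**D. On the tightness of the rank bound.** We finish with a construction that works for every graph of small maximum degree.

**Theorem 1.7.** *Let $H$ have $m\ge1$ edges and maximum degree at most $1/(4\varepsilon)$. There are vectors in dimension at most $\lceil16\varepsilon m\rceil$ whose dot products make every edge of $H$ significant.*

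*Proof.* Let $d_i$ be the degree of $i$, and call the sum of the degrees in a set its volume. Start with singleton groups, and merge two groups whenever their total volume is at most $1/(4\varepsilon)$. Suppose $b$ groups remain. If $b\ge2$, any two have total volume above $1/(4\varepsilon)$, so the average volume $2m/b$ exceeds $1/(8\varepsilon)$. In all cases, $b\le\lceil16\varepsilon m\rceil$.

Let $g(i)$ be the group of $i$, and let $\vec e_1,\dots,\vec e_b$ be the standard basis. Define

$$\vec v_i=d_i\,\vec e_{g(i)}+\sum_{j:\,\{i,j\}\in H}\vec e_{g(j)} .$$

This vector is nonnegative, and its coordinates sum to $2d_i$. Each coordinate of $\sum_l\vec v_l$ is twice the volume of a group, so it is at most $1/(2\varepsilon)$. Hence $Z_i\le\vec v_i\cdot\sum_l\vec v_l\le d_i/\varepsilon$. For an edge $\{i,j\}$, coordinate $g(i)$ alone gives $\vec v_i\cdot\vec v_j\ge d_i$. So $\mathcal D_i(j)\ge\varepsilon$, and likewise $\mathcal D_j(i)\ge\varepsilon$. □

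*Proof.* (of Corollary 0.4) The lower bound is Theorem 0.3 with $\rho=1/2$. For the upper bound, delete all edges at vertices of degree above $1/(4\varepsilon)$. By Eq. 4, this removes at most

$$4\varepsilon\cdot9m^2/n=18\varepsilon\bar d\,m\le m/2$$

edges. Apply Theorem 1.7 to the remaining graph. Since $\varepsilon m\ge(1/2-o(1))n^\gamma$, the dimension is $O(\varepsilon m)$. □
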